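# Replay at the Edge of the Nucleus: Sharp Limits of Difficulty Estimation in a Random-Logit Model

Claude

*Autonomous unpublished manuscript*

## Abstract

DARE estimates the current policy's failure rate on a prompt by reweighting stale rollouts. Its guarantee assumes that the decoded current policy is absolutely continuous with respect to the old one, while its experiments use top-$p$ decoding, whose support moves with the logits. We determine what replay can achieve in that situation. Our model has a fixed vocabulary, i.i.d. random logits across prefixes, independent Gaussian logit drift of size $\delta\to0$, responses of length $T$, and a worst-case verifier.

A standard buffer of any size has constant error at $\delta\asymp1/T$, where the untruncated policies are still asymptotically indistinguishable. The best buffer that can be collected before the drift needs $\exp((\Psi+o(1))T\delta)$ rollouts as $T\delta\to\infty$. The main result optimizes over decoders as well. If the decoder may differ from top-$p$ by $\eta$ per token in mean total variation, with $\delta\ll\eta\ll1$ and $T\delta^2/\eta\to\infty$, then
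$$\exp\big((S^2+o(1))\,T\delta^2/(2\eta)\big)$$
rollouts are necessary and sufficient. The constants $\Psi$ and $S$ are explicit integrals over the boundary of the nucleus. The lower bound covers every estimator and every adaptive collection rule. DARE's own estimator attains it with a suitably softened decoder and clipping level.

## 1 Introduction

Difficulty-aware reinforcement learning needs the failure rate of a policy that keeps changing. In DARE, Zhou et al. [1] obtain it from a replay buffer by clipped self-normalized importance sampling (SNIS). Their Proposition 3.1 bounds the error of this estimate. It concerns the rollout distributions *after decoding*, and it assumes that every response possible now was also possible when the buffer was filled. Their training runs use top-$p$ decoding [2] with $p=0.95$ and up to 3072 tokens.

These choices are in tension. An arbitrarily small update can move a token into the nucleus, and no buffered rollout takes that branch. Support mismatch is a recognized problem [3, 4], and a bias floor is known for bounded token weights at a single prefix [5]. Three questions remain. ➊ *How much drift can any estimator tolerate over a long response?* ➋ *How much does a better-designed buffer help?* ➌ *How much does a better-designed decoder help, if it must stay close to top-$p$?*

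We answer all three, with exact constants, in the random-logit model of Section 2. Our contributions are as follows.

① **An exact error floor.** If $T\delta\to\tau$, the minimax error from a large standard buffer tends to $(1-e^{-\Phi\tau})/2$ for an explicit $\Phi>0$ (Theorem 2.1).

② **An exact threshold for designed buffers.** Collecting responses outside the old nucleus removes the floor, at a cost exponential in $T\delta$ (Theorem 2.2).

③ **An exact trade-off over all decoders.** For $\delta\ll\eta\ll1$, the best exponent at distortion $\eta$ is $S^2T\delta^2/(2\eta)$ (Theorem 3.1). Up to constants, the exponent is $T\delta^2/(\delta+\eta)$ for all small $\delta,\eta$ (Corollary 3.2).

④ **A simple decoder.** A rule computed from the sorted logits attains this order when $\eta$ is at least a constant multiple of $\delta$. Its stability bound holds for arbitrary logits and does not depend on the vocabulary size (Proposition 3.3).

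## 2 Preliminary Investigation

This section fixes the model and studies unmodified top-$p$ decoding.

**Setting.** Fix a prompt, a vocabulary $[V]$ with $V\ge2$, and $p\in(1/2,1)$. For logits $z\in\mathbb R^V$, with temperature absorbed, let $s(z)$ be the softmax. Write $s_A(z)$ for its mass on $A$ and $s^A(z)$ for its renormalization to $A$. The *nucleus* $A(z)$ is the shortest list of top tokens with mass at least $p$, with ties broken by index. A *decoder* is a measurable map $Q$ from logits to distributions on $[V]$. Top-$p$ is the decoder $N(z)=s^{A(z)}(z)$.

Every prefix $\omega$ has old logits $Z_\omega$ and current logits $Z'_\omega=Z_\omega+\delta U_\omega$. The $Z_\omega$ have a continuous, compactly supported density $f$, the $U_\omega$ are standard Gaussian vectors, and all are independent. The old and current policies on $[V]^T$ are
$$\mu(o)=\prod_{t=1}^TQ_{o_t}(Z_{o_{<t}}),\qquad \pi(o)=\prod_{t=1}^TQ_{o_t}(Z'_{o_{<t}}).$$
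The difficulty is $d=\mathbb E_\pi Y$, for an unknown failure indicator $Y:[V]^T\to\{0,1\}$. Limits are taken with $V,p,f$ fixed, and constants may depend on them.

**Buffers and risk.** A *standard buffer* contains $K$ independent draws from $\mu$ with their labels. A *designed buffer* contains $K$ labelled responses chosen one at a time by any randomized rule that sees all old logits and the earlier labels, but not $U$. The estimator sees the buffer and all old and current logits. Its risk is
$$\mathbb E_{Z,U}\max_Y\ \mathbb E\,|\hat d-d|.$$
As in [1, Proposition 3.1], the guarantee must hold for every verifier once the policies are given. In particular, the drift and the reward may be correlated.

Let $R_{\rm std}(Q,K)$ and $R_{\rm des}(Q,K)$ be the infimal risks for the two kinds of buffer. Guessing $1/2$ shows that both are at most $1/2$. DARE's estimator is
$$\hat d=\frac{\sum_kW_kY(o_k)}{\sum_kW_k},$$
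where $W_k$ is the current-to-behavior likelihood ratio clipped to $[e^{-c},e^c]$.

**The boundary of the nucleus.** The map $N$ is smooth away from the hypersurfaces $\{s_A=p\}$, for $\emptyset\ne A\ne[V]$, and $\{z_x=z_{x'}\}$, for $x<x'$. Call them $\Sigma_j$ and their union $\Sigma$. A point is *regular* if it lies on exactly one of them. Let $\Gamma$ be the set of regular points where $N$ jumps, say from $a$ to $b$. Jumps are of two kinds.

- **Entry** ($\Gamma_e$). A set of top tokens has mass exactly $p$, and the next token $x$ enters. Then $b=(1-m)a+me_x$, where $m=s_x/(p+s_x)\le1-p$. Put $\beta=m$.
- **Swap** ($\Gamma_s$). The last token $x$ of the nucleus ties with an excluded token $x'$. Then $a_x=b_{x'}=m$ and $a_{x'}=b_x=0$, and the other coordinates agree. Put $\beta=1$.

In both cases $m=\mathrm{TV}(a,b)$. We assume that $\int_\Gamma f>0$, where integrals over $\Gamma$ use surface measure.

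Let $\xi$ be a standard normal variable, let $H$ denote entropy, and put
$$\mathrm{JS}_\theta(a,b)=H((1-\theta)a+\theta b)-(1-\theta)H(a)-\theta H(b).$$
The three constants of the paper are
$$\Phi=\mathbb E[\xi_+]\Big(\int_{\Gamma_e}fm+2\int_{\Gamma_s}fm\Big),\qquad 
\Psi=\int_\Gamma f\int_{\mathbb R}\mathrm{JS}_{\Pr(\xi\le t)}(a,b)\,dt,$$
$$S=\int_\Gamma f\sigma,\qquad\text{where}\quad \sigma=m\int_0^1\sqrt{\frac{\min(\theta,1-\theta)}{\theta(1-\beta\theta)}}\,d\theta. \tag{1}$$

**Standard buffers under policy drift.**

**Theorem 2.1** (Error floor; proof in Appendix C). *There is a function $\varphi_\delta=\Phi\delta+o(\delta)$ such that, for all $K$ and $T$,*
$$R_{\rm std}(N,K)\ge\tfrac12\big(1-(1-\varphi_\delta)^T\big).$$
*If $\delta\to0$, $T\delta\to\tau\in(0,\infty)$ and $K\to\infty$, then*
$$R_{\rm std}(N,K)\to\tfrac12(1-e^{-\Phi\tau}).$$
*In the same limit with the untruncated decoder $Q=s$, clipped SNIS with $c=\frac12\log K$ has risk tending to $0$.*

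**Designed buffers under policy drift.** A natural repair is to anticipate the drift. For a decoder $Q$, write $\bar Q(z)=\mathbb E\,Q(z+\delta U)$.

**Theorem 2.2** (Best buffer for top-$p$; proof in Appendix C). *Fix $\gamma\in(0,1)$. Suppose that $\delta\to0$ and $\Lambda=\Psi T\delta\to\infty$.*

1. *If $\log K\le(1-\gamma)\Lambda$, then $R_{\rm des}(N,K)\to1/2$.*
2. *If $\log K\ge(1+\gamma)\Lambda$, then clipped SNIS with $c=(1+\gamma/2)\Lambda$ has risk tending to $0$ on a buffer decoded from the old logits by $\bar N$.*

Two conclusions follow. ➊ **Better estimation cannot remove the floor**, even with unlimited standard rollouts and full knowledge of both models. ➋ **Better collection still leaves an exponent linear in the drift.** The expected KL divergence between the untruncated policies is only $O(T\delta^2)$. This points to the decoder as the component to change.

## 3 Method

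We now let both policies use a decoder close to top-$p$, and we estimate the difficulty under that decoder. Its *distortion* is
$$\mathrm{dis}(Q)=\mathbb E\,\mathrm{TV}\big(Q(Z'),N(Z')\big).$$

### 3.1 Softening the Boundary

Spreading a jump over a layer of width $w$ costs distortion of order $w$ and leaves a per-token KL divergence of order $\delta^2/w$. The shape of the transition determines the product of the two constants.

**Transition profile.** Fix a cap $M\ge2$. Define $\theta(t,\beta)=e^\alpha/(1+e^\alpha)$, where $\alpha(0,\beta)=0$ and
$$\partial_t\alpha=\min\Big\{M,\ \frac{\sqrt{\theta(1-\beta\theta)\min(\theta,1-\theta)}}{\theta(1-\theta)}\Big\}. \tag{2}$$

**Randomized comparisons.** Let $r_j$ be the signed distance to $\Sigma_j$, truncated to $[-1,1]$. For $\{s_A=p\}$, take $r_j>0$ where $s_A<p$, and set
$$\beta_j=\min\Big\{\frac12,\ \frac{s_*}{p+s_*}\Big\},\qquad s_*=\max_{x\notin A}s_x.$$
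For the tie surfaces, set $\beta_j=1$.

Off $\Sigma$, the signs of the $r_j$ determine the nucleus. Assign the set $[V]$ to sign vectors that never occur. The decoder $Q^w$ draws independent signs, the $j$th being positive with probability $\theta(r_j(z)/w,\beta_j(z))$. It looks up the corresponding set $A$ and samples from $s^A(z)$. Thus $Q^w(z)$ is the marginal law of the sampled token.

### 3.2 Optimality Among All Decoders

**Theorem 3.1** (Distortion versus buffer size; proof in Appendices D and E). *Fix $\gamma\in(0,1)$. In the model of Section 2, suppose that $\eta\to0$, $\delta/\eta\to0$ and*
$$\Lambda=\frac{S^2\,T\delta^2}{2\eta}\to\infty.$$

1. *If $\log K\le(1-\gamma)\Lambda$, then*
$$\inf_{Q:\ \mathrm{dis}(Q)\le\eta}R_{\rm des}(Q,K)\to\tfrac12.$$
2. *Let $\log K\ge(1+\gamma)\Lambda$. For a sufficiently large fixed $M$ and $w=\eta/((1+\gamma/4)S)$, eventually $\mathrm{dis}(Q^w)\le\eta$. With this decoder, clipped SNIS on a standard buffer with $c=(1+\gamma/2)\Lambda$ has risk tending to $0$.*

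Part 1 assumes no smoothness of the decoder. Below the threshold, every combination of decoder, collection rule and estimator is asymptotically no better than guessing. Above it, the decoder and the clipping level are the only things that need to be chosen.

The order of the threshold extends to the intermediate regime and to logit laws that vary with the prefix.

**Corollary 3.2** (All small distortions; proof in Appendix F). *Allow the independent old logits to have densities $f_\omega$ with $f/C_0\le f_\omega\le C_0f$, for a fixed $C_0$. Distortion is still measured under $f$. There are constants $c_1,c_2>0$ such that, whenever $\delta\to0$, $0\le\eta\to0$ and*
$$\Lambda=\frac{T\delta^2}{\delta+\eta}\to\infty,$$
*the quantity $\inf_{\mathrm{dis}(Q)\le\eta}R_{\rm des}(Q,K)$ tends to $1/2$ if $\log K\le c_1\Lambda$, and to $0$ if $\log K\ge c_2\Lambda$.*

For example, a decoder whose total distortion over a response is bounded has $\eta=O(1/T)$. Once $T\delta\to\infty$, it needs $\exp(\Omega(T\delta))$ rollouts, as top-$p$ does.

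### 3.3 A Sort-Based Decoder

The decoder $Q^w$ makes exponentially many comparisons in $V$. A simpler rule suffices if a constant factor in the exponent is acceptable. With $\operatorname{logit}0=-\infty$, define
$$g_x(z)=\inf\big\{t\ge0:\ \operatorname{logit}s_{\{x':\,z_{x'}>z_x+t\}}(z)<\operatorname{logit}p+t\big\},$$
$$\tilde Q_x(z)\propto\exp\big(z_x-g_x(z)/w\big).$$
Tokens in the nucleus have $g_x=0$. The others are penalized by how far they are from qualifying.

**Proposition 3.3** (Proof in Appendix F). *Let $D(z)=\mathrm{TV}(\tilde Q(z),N(z))$. For every $V$ and all logits $z,z'$, with $\varepsilon=\|z'-z\|_\infty$,*
$$\mathrm{KL}\big(\tilde Q(z')\,\|\,\tilde Q(z)\big)\le\varepsilon^2+4(\varepsilon/w)^2e^{2\varepsilon+4\varepsilon/w}\big(D(z)+D(z')\big).$$
*In the model of Section 2 with $\delta\le w\to0$, we have $\mathrm{dis}(\tilde Q)=O(w)$. If also $T\delta^2/w\to\infty$, then suitably clipped SNIS has vanishing risk on a standard buffer of size $\exp(O(T\delta^2/w))$.*

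## 4 Conclusion

In the random-logit model, the boundary of the nucleus sets the limit of replay-based difficulty estimation. Theorem 3.1 gives the exact price of softening that boundary, and shows that clipped SNIS then has the best possible exponent.

The results are asymptotic, their constants depend on the vocabulary and the logit law, and the verifier is worst-case. They limit uniform guarantees of the kind in [1, Proposition 3.1] and do not contradict the measurements in [1]. Real logits and updates are dependent across prefixes, and we have not measured $\Phi$, $\Psi$ or $S$ on a trained model.

## References

[1] Y. Zhou, C. Jin, et al. DARE: Difficulty-adaptive reinforcement learning with co-evolved difficulty estimation. arXiv:2605.09188, 2026.

[2] A. Holtzman, J. Buys, L. Du, M. Forbes, Y. Choi. The curious case of neural text degeneration. ICLR, 2020.

[3] DeepSeek-AI. DeepSeek-V3.2: Pushing the frontier of open large language models. 2025.

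[4] J. Yang et al. Stale but stable: Staleness-adaptive trust regions for stabilizing asynchronous reinforcement learning. arXiv:2607.18722, 2026.

[5] R. Li, D. Lu, L. Gao. Refresh or reweight? Two kinds of training-inference mismatch in LLM reinforcement learning. arXiv:2612.02058, 2026.

[6] S. Chatterjee, P. Diaconis. The sample size required in importance sampling. Ann. Appl. Probab., 2018.

[7] C. Ma, B. Zhu, J. Jiao, M. Wainwright. Minimax off-policy evaluation for multi-armed bandits. arXiv:2101.07781, 2021.

[8] E. Ionides. Truncated importance sampling. J. Comput. Graph. Statist., 2008.

[9] N. Sachdeva, Y. Su, T. Joachims. Off-policy bandits with deficient support. KDD, 2020.

[10] T. S. Han, S. Verdú. Approximation theory of output statistics. IEEE Trans. Inform. Theory, 1993.

[11] Clustered KL-barycenter design for policy evaluation. arXiv:2503.02735, 2025.

[12] A. Epasto, M. Mahdian, V. Mirrokni, M. Zampetakis. Optimal approximation-smoothness tradeoffs for soft-max functions. arXiv:2010.11450, 2020.

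[13] L. Modica. The gradient theory of phase transitions and the minimal interface criterion. Arch. Rational Mech. Anal., 1987.

[14] S. Baldo. Minimal interface criterion for phase transitions in mixtures of Cahn–Hilliard fluids. Ann. Inst. H. Poincaré Anal. Non Linéaire, 1990.

[15] I. Ibragimov, R. Has'minskii. *Statistical Estimation: Asymptotic Theory*. Springer, 1981.

## Appendix Content

- A. Related Works
- B. Common Lemmas
- C. Proofs of Theorems 2.1 and 2.2
- D. Proof of Theorem 3.1: Lower Bound
- E. Proof of Theorem 3.1: Upper Bound
- F. Proofs of Corollary 3.2 and Proposition 3.3

## A Related Works

**Truncation in RL for language models.** Existing systems replay the old sampling mask [3] or turn truncation off [4]. Either choice changes the target from the current top-$p$ policy to another policy. The closest lower bound we know is the leak floor of Li, Lu and Gao [5], which concerns bounded weight functions for a given pair of next-token distributions. Our bounds concern whole responses and arbitrary estimators, and they optimize over the buffer and the decoder.

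**Importance sampling.** For a given pair of policies, sample-size thresholds and minimax rates are well studied [6, 7], as is deficient support [9]. Lemmas B.1 and B.2 adapt standard arguments from [6–8] and are not claimed as new. Sampling from a mixture of possible targets appears in [11], and the resulting mutual-information threshold is the mechanism of channel resolvability [10]. The contrast between the scales $1/T$ and $1/\sqrt T$ parallels classical estimation with discontinuous densities [15].

**Smooth approximation.** Epasto et al. [12] give order-optimal trade-offs between approximating the maximum and the Lipschitz constant of a soft-max. We approximate the top-$p$ distribution and obtain an exact constant for the resulting statistical cost. Bounding a product of distortion and gradient energy by an interface cost is the Modica–Mortola idea from phase transitions [13, 14]. The additions here are the reduction from replay to such an energy, the solution of the interface problem for top-$p$, and the matching decoder.

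## B Common Lemmas

Write $r(z)=\operatorname{dist}(z,\Sigma)$. Let $\nu$ be the unit normal pointing toward $r_j>0$, which is the side where $N$ has limit $b$. We use three elementary facts.

First, every token in the nucleus has probability at least $n_0=(1-p)/V$. Indeed, the last such token is the largest in a tail of mass greater than $1-p$.

Second, the Hessian of log-sum-exp is at most the identity, so
$$\mathrm{KL}\big(s^A(z')\|s^A(z)\big)\le|z'-z|^2/2. \tag{3}$$

Third, draw the logits and then $O\sim\pi$. Each step visits a new prefix, so the triples (old logits, drift, token) along $O$ are i.i.d. Their common law is that of $(Z,U,X)$ with $X\sim Q(Z+\delta U)$.

**Lemma B.1.** *Let $L(o)$ be a function of $o$ and the logits such that $\mathbb E_Ue^{L(o)}\le1$ for every $o$ and all old logits. Then, for every $\lambda$,*
$$R_{\rm des}(Q,K)\ge\tfrac12\big(\Pr(L(O)>\lambda)-Ke^{-\lambda}\big).$$

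*Proof.* Put $B=\{L>\lambda\}$. Run the procedure with the same internal randomness on $Y\equiv0$ and on $Y=\mathbf 1_B$. The runs coincide unless the first collects a response in $B$. When they coincide, their errors sum to at least $\pi(B)$. So, given the logits, the larger expected error is at least $\frac12(\pi(B)-\Pr(\text{hit}))$.

The responses collected in the first run are independent of $U$. By Markov's inequality, each lies in $B$ with probability at most $e^{-\lambda}$. Averaging over the logits proves the claim. ∎

**Lemma B.2.** *For any $\pi,\mu,Y$ and $c\ge0$, clipped SNIS on $K$ independent draws from $\mu$ satisfies*
$$\mathbb E|\hat d-d|\le2\Big(\pi\{\pi>e^c\mu\}+e^{-c}+\sqrt{2e^c/K}\Big).$$

*Proof.* We have $\sum_o|\pi-\mu W|\le\pi\{\pi>e^c\mu\}+e^{-c}$ and $\mathbb EW^2\le e^c\,\mathbb EW\le2e^c$. Let $\hat A$ and $\hat B$ be the sample means of $WY$ and $W$. Then $\mathbb E|\hat A-d|$ and $\mathbb E|\hat B-1|$ are each at most the expression in parentheses. Since $\hat A/\hat B\in[0,1]$, we have $|\hat A/\hat B-\hat A|\le|1-\hat B|$. ∎

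**Lemma B.3.** *Let $w\to0$. Suppose that $0\le F_w(z)\le Ce^{-r(z)/w}+o(w)$ uniformly in $z$. Then $\mathbb EF_w(Z)=O(w)$. If also $F_w(y+wt\nu)\to F(y,t)$ for every regular $y$ and $t\ne0$, then*
$$w^{-1}\,\mathbb EF_w(Z)\to\int_\Sigma f(y)\int_{\mathbb R}F(y,t)\,dt.$$

*Proof.* The gradient of $s_A$ is positive on $A$ and negative off $A$. Two distinct surfaces can therefore have parallel normals only if they come from complementary sets, or if $V=2$ and one is the tie surface. In both cases they are disjoint, since $p\ne1/2$. So all intersections are transversal, and almost every point of $\Sigma$ is regular.

Points outside a fixed thin tube around $\Sigma$ contribute $o(w)$. Inside the tube and the support of $f$, assign each point to its nearest surface and write it as $y+wt\nu(y)$. The Jacobian divided by $w$ is bounded and tends to $1$. For fixed regular $y$ and fixed $t$, this point is eventually assigned to the surface containing $y$. The $o(w)$ term is negligible, and dominated convergence with envelope $Ce^{-|t|}$ gives both claims. ∎

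The probability that the nucleus changes satisfies
$$\epsilon(z):=\Pr\big(A(z+\delta U)\ne A(z)\big)\le\Pr\big(\delta|U|\ge r(z)\big)\le Ce^{-2r(z)/\delta}. \tag{4}$$
Together with Lemma B.3, (3) and Pinsker's inequality, this gives
$$\mathbb E\,\mathrm{TV}\big(N(Z'),N(Z)\big)=O(\delta). \tag{5}$$

## C Proofs of Theorems 2.1 and 2.2

*Proof of Theorem 2.1.* Put $\varphi_\delta=\mathbb E\sum_{x\notin A(Z)}N_x(Z')$. Given $Z=z$, the expectation is at most $\epsilon(z)$. At $z=y+\delta t\nu$, it tends to $m\Pr(\xi>|t|)$ on both sides of a swap and on the side $t<0$ of an entry. Otherwise it tends to $0$. Lemma B.3 gives $\varphi_\delta=\Phi\delta+o(\delta)$.

By independence along the response,
$$\mathbb E\,\pi\{\mu=0\}=1-(1-\varphi_\delta)^T.$$
The verifiers $Y\equiv0$ and $Y=\mathbf 1_{\{\mu=0\}}$ produce identical standard buffers, and their difficulties differ by $\pi\{\mu=0\}$. This proves the lower bound.

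For the upper bound, let $\rho=\pi/\mu$ and use the estimator
$$\frac1K\sum_k\rho(o_k)Y(o_k)+\tfrac12\pi\{\mu=0\}.$$
Its expected error is at most $\frac12\pi\{\mu=0\}+\sqrt{\mathbb E_\mu\rho^2/K}$. By (5),
$$\mathbb E\,\mathbb E_\mu\rho^2=\Big(\mathbb E\sum_{x\in A(Z)}\frac{N_x(Z')^2}{N_x(Z)}\Big)^T\le\Big(1+\frac{\mathbb E\,\mathrm{TV}(N(Z'),N(Z))}{n_0}\Big)^T\le e^{CT\delta}.$$
This is bounded, so the stated limit follows.

For $Q=s$, (3) gives $\mathbb E\,\mathrm{KL}(\pi\|\mu)\le VT\delta^2/2\to0$. Since $\pi\{\pi>e^c\mu\}\le\mathrm{TV}(\pi,\mu)/(1-e^{-c})$, Lemma B.2 proves the last claim. ∎

*Proof of Theorem 2.2.* Decoding the old logits with $\bar N$ gives the policy $\bar\pi=\mathbb E_U\pi$. Put $L=\log(\pi/\bar\pi)$, so that $\mathbb E_Ue^{L(o)}=1$. The variable $L(O)$ is a sum of $T$ independent copies of
$$\iota=\log\frac{N_X(Z')}{\bar N_X(Z)}.$$

**Mean.** Given $Z=z$, the mean of $\iota$ is the mutual information
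$$I(X;U)=H(\bar N(z))-\mathbb EH(N(z+\delta U)).$$
Let $A'=A(z+\delta U)$. The chain rule and (3) give
$$I(X;U)\le H(A')+\mathbb E\,\mathrm{KL}\big(s^{A'}(z+\delta U)\|s^{A'}(z)\big)\le C\sqrt{\epsilon(z)}+V\delta^2/2.$$
At $z=y+\delta t\nu$, the vector $N(z+\delta U)$ tends to $b$ or $a$ according to the sign of $t+\langle\nu,U\rangle$. Hence $I(X;U)\to\mathrm{JS}_{\Pr(\xi\le t)}(a,b)$, which is zero off $\Gamma$. By (4) and Lemma B.3, $\mathbb E\iota=\Psi\delta+o(\delta)$.

**Second moment.** Fix $z$ and $x$. Let $n=N_x(z+\delta U)\in\{0\}\cup[n_0,1]$ and $\bar n=\mathbb En$. If $\bar n\ge n_0/2$, then
$$\mathbb E\,n\log^2(n/\bar n)\le C\,\mathbb E|n-\bar n|\le2C\,\mathbb E|n-N_x(z)|.$$
If $\bar n<n_0/2$, the left side is at most $\bar n\log^2(1/\bar n)\le C\sqrt{\bar n}$. In this case $\bar n\le\epsilon(z)$. That is immediate when $x\notin A(z)$. When $x\in A(z)$, the inequality $\bar n\ge n_0(1-\epsilon(z))$ forces $\epsilon(z)>1/2$. Summing over $x$ and using (4), (5) and Lemma B.3 gives $\mathbb E\iota^2=O(\delta)$.

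By Chebyshev's inequality, $L(O)/\Lambda\to1$ in probability. Lemma B.1 with $\lambda=(1-\gamma/2)\Lambda$ proves part 1. Lemma B.2 with behavior policy $\bar\pi$ proves part 2. ∎

## D Proof of Theorem 3.1: Lower Bound

For a $C^1$ decoder $P$ and $\kappa>0$, define the regularized Fisher information
$$J_\kappa(P)(z)=\sum_x\frac{|\nabla P_x(z)|^2}{P_x(z)+\kappa}.$$
We first show that small distortion forces this quantity to be large. We then turn it into a statistic for Lemma B.1.

**Lemma D.1.** *There are constants $S_\kappa$, increasing to $S$ as $\kappa\downarrow0$, with the following property. If $C^1$ decoders $P^n$ satisfy $\varepsilon_n:=\mathbb E\,\mathrm{TV}(P^n(Z),N(Z))\to0$, then*
$$\liminf_n\ \varepsilon_n\,\mathbb EJ_\kappa(P^n)(Z)\ge S_\kappa^2.$$

*Proof.* For each $y\in\Gamma$, we construct a $C^1$ function $\psi$ on the simplex such that every $C^1$ curve $\zeta(t)$ in the simplex satisfies
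$$\Big|\frac{d}{dt}\psi(\zeta)\Big|^2\le\big(\min\{\mathrm{TV}(\zeta,a),\mathrm{TV}(\zeta,b)\}-\kappa\big)_+\sum_x\frac{\dot\zeta_x^2}{\zeta_x+\kappa}. \tag{6}$$
We also check that $\sigma_\kappa:=\psi(b)-\psi(a)$ increases to the value $\sigma$ in (1).

**Entry of $x$.** Put $u=\zeta_x$ and $k(u)=\min(u,m-u)_+$. Both distances in (6) are at least $k(u)$. By Cauchy–Schwarz on the other coordinates, the sum in (6) is at least
$$\dot u^2\Big(\frac1{u+\kappa}+\frac1{1-u+V\kappa}\Big).$$
So (6) holds for
$$\psi(\zeta)=\int_0^{\zeta_x}\sqrt{(k(u)-\kappa)_+\Big(\frac1{u+\kappa}+\frac1{1-u+V\kappa}\Big)}\,du.$$
By monotone convergence, $\sigma_\kappa\uparrow\int_0^m\sqrt{k(u)/(u(1-u))}\,du$. The substitution $u=m\theta$ identifies this with $\sigma$.

**Swap of $x$ for $x'$.** Put $u=\zeta_x$ and $v=\zeta_{x'}$. Define $k(u)=(m-u)\min(u,m-u)/m$ on $[0,m]$, and $k(u)=0$ for $u>m$. We claim that
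$$k(u)+k(v)\le\Delta:=\mathrm{TV}(\zeta,a).$$
If $\Delta\ge m/2$, this follows from $k\le m/4$. Otherwise, the inequalities $u\ge m-\Delta$ and $v\le\Delta$ give
$$k(u)+k(v)\le\frac{\Delta^2}m+\frac{\Delta(m-\Delta)}m=\Delta.$$
By symmetry, the claim also holds with $b$ in place of $a$. Set
$$\psi(\zeta)=G_\kappa(v)-G_\kappa(u),\qquad G_\kappa(u)=\int_0^u\sqrt{\frac{(k(u')-\kappa)_+}{u'+\kappa}}\,du'.$$
Then (6) follows from Cauchy–Schwarz and
$$(k(u)-\kappa)_++(k(v)-\kappa)_+\le(k(u)+k(v)-\kappa)_+.$$
Moreover,
$$\sigma_\kappa=2G_\kappa(m)\ \uparrow\ 2m\Big(\int_0^{1/2}\sqrt{1-\theta}\,d\theta+\int_{1/2}^1\frac{1-\theta}{\sqrt\theta}\,d\theta\Big)=(4-2\sqrt2)m.$$
This equals $\sigma$ at $\beta=1$.

**Integration across the boundary.** Let $S_\kappa=\int_\Gamma f\sigma_\kappa$, and write $D_n=\mathrm{TV}(P^n,N)$ and $J_n=J_\kappa(P^n)$. By Cauchy–Schwarz, it suffices to prove
$$\liminf_n\mathbb E\sqrt{D_nJ_n}\ge S_\kappa.$$
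Pass to a subsequence that attains the lower limit and along which $D_n\to0$ almost everywhere on $\{f>0\}$.

Fix a compact set $\Gamma'\subset\Gamma\cap\{f>0\}$. For small $t_0$, the segments $\{y+t\nu:|t|\le t_0\}$ with $y\in\Gamma'$ are disjoint, lie in $\{f>0\}$, and meet $\Sigma$ only at $t=0$. On each segment, for $t\neq0$, $N$ is within $\kappa$ of $a$ or $b$ in total variation. The first factor on the right of (6), evaluated at $\zeta(t)=P^n(y+t\nu)$, is therefore at most $D_n$. For $-t_0<t_-<0<t_+<t_0$, we obtain
$$\int_{-t_0}^{t_0}\sqrt{D_nJ_n}\,(y+t\nu)\,dt\ge\psi\big(P^n(y+t_+\nu)\big)-\psi\big(P^n(y+t_-\nu)\big).$$

By Fubini's theorem, for almost every $y$ we have $P^n(y+t\nu)\to N(y+t\nu)$ for almost every $t$. Let $n\to\infty$, and then let $t_\pm\to0$ through such values. The lower limit of the left side is at least $\sigma_\kappa(y)$.

As $t_0\to0$, the Jacobian of the normal coordinates and the ratio $f(y+t\nu)/f(y)$ tend uniformly to $1$. Fatou's lemma thus gives $\liminf\mathbb E\sqrt{D_nJ_n}\ge\int_{\Gamma'}f\sigma_\kappa$. Exhausting $\Gamma\cap\{f>0\}$ by compact sets completes the proof. ∎

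*Proof of Theorem 3.1, part 1.* Take any sequence of decoders with $\mathrm{dis}(Q)\le\eta$. The Gaussian average $\bar Q$ is smooth, and
$$\delta\nabla\bar Q_x(z)=\mathbb E[U\,Q_x(z+\delta U)].$$
This vector has norm at most $1$. By convexity, the triangle inequality and (5),
$$\mathbb E\,\mathrm{TV}(\bar Q(Z),N(Z))\le\eta+C\delta. \tag{7}$$

Define
$$h_x(z)=\frac{\delta\nabla\bar Q_x(z)}{\bar Q_x(z)+\kappa},\qquad \ell(z,u,x)=\langle h_x(z),u\rangle-\tfrac12|h_x(z)|^2,$$
and let $L(o)=\sum_t\ell(Z_{o_{<t}},U_{o_{<t}},o_t)$. For a fixed response, the vectors $h$ do not depend on $U$. The Gaussian moment generating function gives $\mathbb E_Ue^{L(o)}=1$.

For a token $X\sim Q(z+\delta U)$,
$$\mathbb E[\ell\mid Z=z]=\sum_x\big(\bar Q_x+\kappa-\tfrac12\bar Q_x\big)|h_x|^2\ge\frac{\delta^2}2J_\kappa(\bar Q)(z). \tag{8}$$
Using $Q_x\le1$ and $|h_x|\le1/\kappa$, we also have
$$\mathbb E[\ell^2\mid Z=z]\le\sum_x\big(|h_x|^2+\tfrac14|h_x|^4\big)\le C_\kappa\,\mathbb E[\ell\mid Z=z]. \tag{9}$$
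Lemma D.1, (7) and (8) imply
$$\mathbb EL(O)\ge\frac{(S_\kappa^2-o(1))\,T\delta^2}{2(\eta+C\delta)}. \tag{10}$$

Fix $\kappa$ so small that the right side is eventually at least $(1-\gamma/3)\Lambda$. By (9), $\operatorname{Var}L(O)\le C_\kappa\,\mathbb EL(O)$. Chebyshev's inequality gives $\Pr(L(O)>(1-\gamma/2)\Lambda)\to1$. Lemma B.1 now yields
$$R_{\rm des}(Q,K)\ge\tfrac12\big(1-o(1)-e^{-\gamma\Lambda/2}\big)\to\tfrac12.$$
The sequence of decoders was arbitrary, so the claim follows. ∎

## E Proof of Theorem 3.1: Upper Bound

Write $Q=Q^w$, with $\delta\le w\le1$. Constants in this section may depend on $M$.

**Regularity.** The fraction in (2) is at least $1$. Hence $|\alpha|\ge|t|$ and $1\le\partial_t\alpha\le M$. For $\beta\in[0,1/2]$, the logarithm of the right side of (2) is $1$-Lipschitz in $\beta$ at fixed $\theta$. Writing $t$ as the integral of the reciprocal speed from $0$ to $\alpha$ gives
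$$|\alpha(t,\beta)-\alpha(t,\beta')|\le2M|t|\,|\beta-\beta'|\qquad\text{for }\beta,\beta'\in[0,1/2].$$
Since $|r_j|\le1$, each log-odds $\alpha(r_j/w,\beta_j)$ is $C/w$-Lipschitz in $z$. Each $Q_x$ is a sum of products of sign probabilities and softmax probabilities. Therefore $\log Q_x$ is $C/w$-Lipschitz too.

**Envelopes.** Put $e_w(z)=\exp(-\min(r(z),1)/w)$. Each random sign is wrong with probability at most $e_w(z)$. For $z'=z+h$, it follows that
$$\mathrm{TV}(Q(z'),N(z'))\le Ce^{|h|/w}e_w(z). \tag{11}$$
The KL divergence between two Bernoulli laws is the Bregman divergence of $\log(1+e^\alpha)$, whose second derivative is at most $e^{-|\alpha|}$. Apply the chain rule to the signs and the token, use (3), and discard the signs. This gives
$$\mathrm{KL}(Q(z')\|Q(z))\le C(|h|/w)^2e^{C|h|/w}e_w(z)+|h|^2/2. \tag{12}$$

Let $\ell_x=\log(Q_x(z')/Q_x(z))$ and $G(\ell)=\int_0^\ell ue^u\,du$. The divergence in (12) equals $\sum_xQ_x(z)G(\ell_x)$. Since $e^\ell\ell^2\le2e^{|\ell|}G(\ell)$,
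$$\sum_xQ_x(z')\ell_x^2\le2e^{C|h|/w}\,\mathrm{KL}(Q(z')\|Q(z)). \tag{13}$$
Take $h=\delta U$ and apply Lemma B.3 to (11)–(13), after multiplying the last two by $(w/\delta)^2$. As $w\to0$, we get
$$\mathrm{dis}(Q)=O(w),\qquad \mathbb E\ell_X=O(\delta^2/w),\qquad\mathbb E\ell_X^2=O(\delta^2/w). \tag{14}$$

**Limits in the layer.** Now let $w\to0$ and $\delta/w\to0$. Fix a regular point $y\in\Sigma_j$, a number $t\ne0$ and a vector $U$. Put $z=y+wt\nu$ and $z'=z+\delta U$.

Near $y$, the probability that another sign is wrong is exponentially small in $1/w$, and so is its Lipschitz constant. From $z$ to $z'$, the softmax vectors and $\beta_j$ change by $O(\delta)=o(\delta/w)$. Also,
$$r_j(z')=wt+\delta\langle\nu,U\rangle+O(\delta^2).$$
With $\theta=\theta(t,\beta_j(y))$ and $\dot\theta=\partial_t\theta$, these facts give
$$Q(z)\to(1-\theta)a+\theta b,\qquad\frac w\delta\big(Q(z')-Q(z)\big)\to\dot\theta\,\langle\nu,U\rangle\,(b-a).$$
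Off $\Gamma$ we have $a=b$, and the two limits below are zero. On $\Gamma$ we have $\beta_j(y)=\beta$ and
$$\mathrm{TV}(Q(z'),N(z'))\to m\min(\theta,1-\theta).$$

Since $|\ell_x|\le C\delta|U|/w\to0$, we may replace $G(\ell_x)$ by $(e^{\ell_x}-1)^2/2$ in the divergence. Tokens with $a_x=b_x=0$ have $Q_x(z)\to0$ and contribute $o(\delta^2/w^2)$. For both kinds of jump, direct substitution gives
$$\sum_{x:\,a_x+b_x>0}\frac{(b_x-a_x)^2}{(1-\theta)a_x+\theta b_x}=\frac m{\theta(1-\beta\theta)}.$$
Therefore
$$\frac{w^2}{\delta^2}\,\mathrm{KL}(Q(z')\|Q(z))\to\frac{m\,\dot\theta^2\,\langle\nu,U\rangle^2}{2\theta(1-\beta\theta)}.$$

The bounds (11) and (12) allow us to average these limits over $U$ and apply Lemma B.3. Changing variables from $t$ to $\theta$, we find
$$\frac{\mathrm{dis}(Q)}w\to\int_\Gamma fm\int_0^1\frac{\min(\theta,1-\theta)}{\dot\theta}\,d\theta, \tag{15}$$
$$\frac{2w}{\delta^2}\,\mathbb E\ell_X\to\int_\Gamma fm\int_0^1\frac{\dot\theta}{\theta(1-\beta\theta)}\,d\theta. \tag{16}$$

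**Conclusion.** By (2),
$$\theta(1-\theta)\le\dot\theta\le\sqrt{\theta(1-\beta\theta)\min(\theta,1-\theta)},$$
and $\dot\theta$ increases to the right side as $M\to\infty$. Thus the limit in (16) is at most $S$. The inner integrand in (15) is at most $2$, so the limit in (15) tends to $S$ as $M\to\infty$. Fix $M$ for which it is less than $(1+\gamma/4)S$.

With $w=\eta/((1+\gamma/4)S)$, we eventually have $\mathrm{dis}(Q)\le\eta$. The variable $\log(\pi(O)/\mu(O))$ has mean at most $(1+\gamma/4+o(1))\Lambda$. By (14), its variance is $O(\Lambda)$. It therefore exceeds $c=(1+\gamma/2)\Lambda$ with probability tending to $0$. Since $e^c/K\le e^{-\gamma\Lambda/2}$, Lemma B.2 completes the proof. ∎

## F Proofs of Corollary 3.2 and Proposition 3.3

*Proof of Corollary 3.2.* First suppose that every $f_\omega$ equals $f$. Inequalities (9) and (10) do not use $\delta\ll\eta$. For any fixed $\kappa$ with $S_\kappa>0$, they give the lower bound through Lemma B.1.

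For the upper bound, take $M=2$ and $w=\eta/C$, where $C$ is the distortion constant in (14). If $w\ge\delta$, use $Q^w$ with a standard buffer. Otherwise use $N$ with the buffer of Theorem 2.2. In either case, the per-token log-ratio has mean and second moment $O(\delta^2/(\delta+\eta))$. Apply Chebyshev's inequality and Lemma B.2, with $c$ a large multiple of $\Lambda$ and $\log K\ge2c$.

Now allow general $f_\omega$. Each per-token statistic just used has a nonnegative mean given $Z=z$. Conditionally on the past of the response, its first two moments are therefore within a factor $C_0$ of their values under $f$. Subtracting the conditional means gives orthogonal martingale increments, so the same Chebyshev bounds hold with different constants. Lemmas B.1 and B.2 do not use the law of the old logits. ∎

*Proof of Proposition 3.3.* Suppose that $t$ is admissible in the definition of $g_x(z)$. Then
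$$\{x':z'_{x'}>z'_x+t+2\varepsilon\}\subseteq\{x':z_{x'}>z_x+t\}.$$
The log-odds of a fixed nonempty proper set change by at most $2\varepsilon$ from $z$ to $z'$. So $t+2\varepsilon$ is admissible at $z'$. By symmetry, $|g_x(z')-g_x(z)|\le2\varepsilon$.

Thus $\tilde Q(z')$ is an exponential tilt of $\tilde Q(z)$ by a vector $\Delta$ with
$$|\Delta_x|\le\varepsilon+(2\varepsilon/w)\,\mathbf 1\{x\notin A(z)\cap A(z')\}.$$
Let $P_\lambda$ be the tilt by $\lambda\Delta$. The KL divergence equals
$$\int_0^1\lambda\operatorname{Var}_{P_\lambda}(\Delta)\,d\lambda\le\varepsilon^2+4(\varepsilon/w)^2\max_{\lambda\in[0,1]} P_\lambda\big(A(z)^c\cup A(z')^c\big).$$
Coordinatewise, $P_\lambda\le e^{2\varepsilon+4\varepsilon/w}\min\{\tilde Q(z),\tilde Q(z')\}$. On $A(z)$, the distribution $\tilde Q(z)$ is proportional to $N(z)$, so its mass outside $A(z)$ is exactly $D(z)$. This proves the inequality.

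For the remaining claims, let $z\notin\Sigma$ and $x\notin A(z)$, and let $t$ be admissible. If some token satisfies $0<z_{x'}-z_x\le t$, then $r(z)\le t$. Otherwise the set $B$ of tokens above $x$ satisfies
$$\operatorname{logit}p\le\operatorname{logit}s_B(z)<\operatorname{logit}p+t.$$
Lowering the logits in $B$ by less than $t$ then reaches $\Sigma$. In both cases $r(z)\le\sqrt V\,t$. Hence $g_x(z)\ge r(z)/\sqrt V$, and
$$D(z)\le e^{-r(z)/(\sqrt Vw)}.$$

Consequently (11) and (12) hold for $\tilde Q$, up to constants and with layer width $\sqrt Vw$. The log-ratios are at most $2\varepsilon+4\varepsilon/w$ in absolute value, so (13) and (14) follow as before. Chebyshev's inequality and Lemma B.2 finish the proof. ∎
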